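# Mean Age and the Speed of Social Learning from a Summary Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal-quadratic social learning in which each cohort sees one weighted average of past actions. Larson found the speed of learning when old actions exit this average uniformly. We remove that assumption. If newer actions carry weakly more weight and the mean age $A_n$ of observed actions never falls, precision at stage $n$ is of order $\sum_{m\le n}1/A_m$. Under a further small-steps condition we obtain exact asymptotics, which contain Larson's theorem. When exit depends only on age, learning attains the full-information rate if and only if lifetimes in the pool have a finite second moment. For any exit rule under which an action's weight never rises, a scalar recursion gives the error up to a squared logarithm, and this factor cannot be replaced by a constant.

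## 1 Introduction

We ask how fast Bayesian agents learn when all they see of the past is an average of earlier actions. Larson [8] answered this question under *uniform exit*: at each stage, every action in the observation pool is equally likely to leave. His main result (Proposition 2 of the 2011 version, whose numbering we follow) says that precision grows like $R_n=\sum_{m\le n}1/P_m$, where $P_m$ is the size of the pool. Learning is then fast exactly when the pool is bounded, or equivalently when old actions vanish at least exponentially.

Uniform exit reduces the dynamics to one state variable, but it excludes moving windows and most other rules based on age. Without it, the state is a covariance matrix whose dimension grows with $n$. Larson examines two non-uniform examples, one semi-rigorously and one under the hypothesis that a common rate of convergence exists. We prove three general results.

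First, suppose that newer actions carry weakly more weight and that the mean age $A_n$ of the pool never falls. Then precision is of order $H_n=\sum_{m\le n}1/A_m$ at every stage, with constants that do not depend on the weights (Proposition 1). Neither hypothesis can be dropped. Second, if in addition very stale actions are rare in a precise sense, we find the precision up to a factor $1+o(1)$ (Proposition 2). Larson's theorem, with its constant, is a special case. Third, suppose only that an action's weight never rises once it is in the pool. This covers Larson's model with an arbitrary choice of which cohorts exit. A monotone scalar recursion then gives the error up to a squared logarithm (Proposition 3).

To illustrate, let a fraction $k^{-a}$ of each cohort remain visible at age $k$. Under uniform exit, polynomial persistence yields logarithmic learning. Here precision grows linearly if $a>2$. For $1<a<2$ it grows like $n^{a-1}$, although the pool is bounded. So exponential exit is not necessary for fast learning, and a bounded pool is not sufficient. We also prove the order of growth that Larson predicted for a persistent first cohort, and his conjectured constant for hyperbolic exit when the newest action has weight at least $1/2$.

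The model descends from Vives [12], in which observation noise slows learning. Smith and Sørensen [11] study random sampling of past actions, with a recursive assumption akin to uniform exit. Dasaratha and He [2] measure the speed of Gaussian learning in networks. They show that symmetric generations networks asymptotically aggregate at most two signals per generation, and the factor 2 in Proposition 2 has a similar origin. Their agents see individual actions and choose how to weight them, whereas our weights are imposed. Lepsveridze and Mossel [9] study the convergence of nonstationary averaging. In our problem the averaging is also coupled to an endogenous weight on new information.

Several of our tools are borrowed. Representing repeated averaging by a backward random walk is standard [5, 6]. Our upper bound on errors is a quantitative form of the improvement principle [1]. The role of mean age parallels that of the truncated mean in renewal theory [4]. One step of Proposition 2 adapts the oscillation-reduction scheme of Krylov and Safonov [7]. The main new work lies in the lower bounds on errors, which must rule out cancellation among the mistakes of different cohorts.

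Section 2 presents the model and Section 3 the speed of learning. Section 4 treats arbitrary exit, Section 5 gives examples, and Section 6 concludes. Proofs follow the references.

## 2 The Model

We use Larson's population average model with general weights. Cohorts $n=1,2,\dots$, each a unit mass of agents, arrive in turn. Agents have a diffuse prior on $\theta\in\mathbb R$ and minimize the expected squared distance between their action and $\theta$.

An agent in cohort $n$ has a private signal equal to $\theta+\varepsilon_n$ plus individual noise. All shocks are independent and normal with mean zero. The cohort shock $\varepsilon_n$ has variance $v_c>0$, and the total signal error has variance $v\ge v_c$. Write $\rho=v_c/v$. As in [8, 12], individual noise averages to zero within a cohort, so the mean signal is $s_n=\theta+\varepsilon_n$.

Let $x_m$ be the mean action of cohort $m$. Cohort $n\ge2$ also observes
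$$y_n=\sum_{m<n}\lambda^n_mx_m ,$$
where the weights are deterministic, commonly known, nonnegative, and sum to one. Let $\kappa_n=E(y_n-\theta)^2$. Define
$$A_n=\sum_{m<n}(n-m)\lambda^n_m,\qquad H_n=\sum_{m\le n}\frac1{A_m},$$
with $A_1=1$. Each result will say which of the following conditions it uses.

**Recency (R).** $\lambda^n_1\le\lambda^n_2\le\dots\le\lambda^n_{n-1}$ for every $n$.

**Aging (A).** The mean age $A_n$ is nondecreasing in $n$.

**No re-entry (N).** $\lambda^{n+1}_m\le\lambda^n_m$ for all $m<n$.

In Larson's pool, a unit mass enters at each stage and at most a unit mass leaves. Hence (N) holds however the exits are divided among cohorts.

The *lineage* of $n$ is the Markov chain that starts at $n$, moves from each $k\ge 2$ to a cohort $J_k$ with $\Pr(J_k=m)=\lambda^k_m$, and ends at 1. Let $G_n(m)$ be the probability that it visits $m$. We write $f\asymp g$ if $f/g$ is bounded above and away from zero, and $f\sim g$ if $f/g\to1$.

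## 3 Equilibrium

By induction, $y_n-\theta$ is normal with mean zero and independent of cohort $n$'s signal errors. Agents therefore weight their two signals by precision:
$$x_n=(1-\alpha_n)y_n+\alpha_ns_n,\qquad \alpha_n=\frac{\kappa_n}{\kappa_n+v},\qquad \alpha_1=1. \tag{1}$$
An agent's expected loss is $v\alpha_n$. Since $\kappa_n\le v$, we have $v\alpha_n\le\kappa_n\le2v\alpha_n$ for $n\ge2$. Pooling all past signals would give $\kappa_n=v_c/(n-1)$, so rate $n$ is the full-information benchmark.

### 3.1 The Speed of Learning

**Proposition 1.** *There is an absolute constant $c>0$ such that, under (R) and (A),*
$$\frac{c\rho}{H_n}\le\alpha_n\le\frac{54}{H_n}\qquad\text{for all }n\ge1 .$$

A lineage near cohort $m$ takes steps of mean length $A_m$, so $H_n$ roughly counts its links. The proposition says that a link is worth a constant amount of precision on average, however many actions the statistic combines. Since (R) gives $A_n\le n/2$ for $n\geq 2$, the rate always lies between $\ln n$ and $n$.

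### 3.2 Exact Asymptotics

The constant can be identified when a single link rarely skips a fixed fraction of accumulated learning.

**Small steps (S).** For every $\eta\in(0,1)$, $\;H_n\Pr\big(H_{J_n}\le(1-\eta)H_n\big)\to0$.

**Proposition 2.** *Under (R), (A) and (S),*
$$\frac v{\kappa_n}\sim\sum_{m<n}G_n(m)\big(2-\rho\,G_n(m)\big).$$

The right side is twice the expected length of a lineage, less $\rho$ times the expected overlap of two independent lineages.

Uniform exit is the case $\lambda^n_m=P_m^{-1}\prod_{m<k<n}(1-1/P_k)$, with $P_1=1$ and $0\le P_{k+1}-P_k\le1$.

**Corollary 1 (Larson's theorem).** *Uniform exit satisfies (R), (A) and (S), and $G_n(m)=1/P_m$ for $m<n$. Hence $R_n\kappa_n\to v/(2-\rho\lim_m 1/P_m)$.*

## 4 Arbitrary Exit

Without recency, it matters which old actions survive as well as how old they are. Let $\phi(t)=t/\sqrt{1+t^2}$, and define
$$u_1=1,\qquad \hat u_n=\sum_{m<n}\lambda^n_mu_m,\qquad u_n=\phi(\hat u_n). \tag{2}$$
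This recursion averages standard deviations, as if all past errors were perfectly correlated. It involves no covariances, and it is monotone, so it can be bounded by sub- and supersolutions.

**Proposition 3.** *There is an absolute constant $c>0$ such that, under (N),*
$$\frac{c\rho\,u_n^2}{\ln^2(2/u_n)}\le\alpha_n\le u_n^2\qquad\text{for all }n\ge1 .$$
*The logarithmic factor cannot be replaced by an absolute constant, even when $\rho=1$.*

In particular, under (N) learning is complete if and only if $u_n\to0$, and then $\ln\alpha_n\sim\ln u_n^2$.

## 5 Examples

### 5.1 Example: Exit by Age

Suppose a fraction $w_k$ of each cohort remains at age $k$, where $1=w_1\ge w_2\ge\dots\ge0$. Then $\lambda^n_m$ is proportional to $w_{n-m}$.

**Corollary 2.** *For every such $w$,*
$$\frac1{\kappa_n}\asymp\sum_{m=1}^n\frac{w_1+w_2+\dots+w_m}{w_1+2w_2+\dots+mw_m}.$$
*Learning is at rate $n$ if and only if $\sum_k kw_k<\infty$. In that case $n\kappa_n\to v\mu^2/(2\mu-\rho)$, where $\mu=\sum_k kw_k/\sum_k w_k$.*

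The condition says that an action's lifetime in the pool has a finite second moment. For $w_k=k^{-a}$ the rates are as follows.

| Exponent | $0\le a<1$ | $a=1$ | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|---|---|
| Order of $1/\kappa_n$ | $\ln n$ | $\ln^2 n$ | $n^{a-1}$ | $n/\ln n$ | $n$ |

### 5.2 Example: Hyperbolic Weights

Let cohort $n\ge3$ see weight $\beta$ on $x_{n-1}$ and weight $1-\beta$ spread equally over $x_1,\dots,x_{n-2}$. The following limit was conjectured in [8, Section 6.2] for $v=v_c=1$ and all $\beta<1$. We prove it for the range of $\beta$ in which (R) holds.

**Corollary 3.** *If $1/2\le\beta<1$, then $\kappa_n\ln n\to v(1-\beta)/2$.*

### 5.3 Example: A Persistent First Cohort

Let $y_n=(1-w_{n-1})x_{n-1}+w_{n-1}x_1$, with $w_n=n^{-a}$ and $a>0$. Here recursion (2) gives the right order with no logarithmic loss. This confirms the order of growth in Larson's semi-rigorous Result 1.

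**Corollary 4.** *In this example, $1/\kappa_n\asymp n^{\min\{1,\,2a/3\}}$.*

**Remark 1.** Proposition 1 needs both hypotheses. For $a<1$, this example satisfies (A) and has $H_n\asymp n^a$, yet precision is of order $n^{2a/3}$. Next, let cohorts $2,\dots,N+1$ and $2N+1$ see equal weights, and let all others see only their predecessor. Then (R) holds and $H_{2N+1}\ge N-1$. But every shock has at least half as much weight in $y_{2N+1}$ as in $y_{N+1}$, so $\kappa_{2N+1}\ge\kappa_{N+1}/4\asymp1/\ln N$.

## 6 Concluding Remarks

For a recency-weighted statistic whose mean age does not fall, mean age determines the speed of learning. Pool size does so under uniform exit because the two quantities are then comparable. We have not treated Larson's finite-sample variant, optimized the constants, or found the best power of the logarithm in Proposition 3.

## 7 Proofs

Normalize $v=1$ and subtract $\theta$ from all actions and signals. Each $x_n$ and $y_n$ is then a convex combination of independent shocks $\varepsilon_i$ of variance $\rho$. Write $\langle\cdot,\cdot\rangle$ for covariance, $\|\cdot\|$ for standard deviation, and $z(i)$ for the coefficient of $\varepsilon_i$ in $z$. Inequalities between vectors are coefficientwise. Note that $z\ge z'\ge0$ implies $\|z\|\ge\|z'\|$.

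By (1), $\|x_n\|^2\le\alpha_n$, and $\sqrt{\alpha_n}=\phi(\|y_n\|)$ for $n\ge2$. The triangle inequality and induction give, for arbitrary weights,
$$\|x_n\|\le\sqrt{\alpha_n}\le u_n,\qquad \|y_n\|\le\hat u_n. \tag{3}$$

Let $E_n$ and $\Pr_n$ refer to the lineage of $n$. Stop it at its first visit $M$ to a given set containing 1. Let $\Lambda$ be the sum of $\ln(1+\kappa_k)$ over cohorts visited before $M$. Iterating $x_k\ge y_k/(1+\kappa_k)$ gives
$$x_n\ge E_n\big[e^{-\Lambda}x_M\big]. \tag{4}$$

Let $M_t$ be the first cohort at or below $t$ on the lineage. A *recency law* on $\{1,\dots,t\}$ is one with nondecreasing probabilities, and a *recency average* is a mean under such a law. Under (R), for a lineage started above $t$, $M_t$ has a recency law conditional on the part of the lineage above $t$.

Write $\bar f_t=\frac1t\sum_{m\le t}f_m$. A recency law is a mixture of uniform laws on the sets $\{j+1,\dots,t\}$, $0\le j<t$, and
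$$\frac1{t-j}\sum_{m=j+1}^tf_m=\bar f_t-\frac j{t-j}\big(\bar f_j-\bar f_t\big), \tag{5}$$
where the last term is zero if $j=0$.

Under (A), the increments of $H$ are nonincreasing and at most one. Hence $H_m/m$ is nonincreasing and $H_m\ge m/A_m$.

**Lemma 1.** *Assume (R).*

*(i) Suppose $f_n\le\max\{\bar f_{n-1},\sum_m\lambda^n_mf_m\}$ for all $n\ge2$. Then $\bar f_t$ is nonincreasing, and every recency average of $f_1,\dots,f_t$ is at most $\bar f_t$.*

*(ii) A lineage started above $t$, or from a recency law on $\{1,\dots,t\}$, visits a set $Z\subseteq\{1,\dots,t\}$ with probability at least $|Z|/t$.*

**Proof.** If $\bar f_1\ge\dots\ge\bar f_t$, then (5) bounds every recency average by $\bar f_t$. So $f_{t+1}\le\bar f_t$, whence $\bar f_{t+1}\le\bar f_t$. This proves (i) by induction. For (ii), apply (i) to $f_m=-\Pr_m(\text{visit }Z)$, for which $\bar f_t\le-|Z|/t$. A start above $t$ reduces to a recency law through $M_t$. ∎

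After relabeling, the lemma also applies to the lineage *restricted* to $\{i,i+1,\dots\}$, in which each step is conditioned to land in that set. The conditioned weights still satisfy (R).

**Lemma 2.** *Assume (A). For every start $n$ and all $1\le t<r$,*
$$\sum_{t<k\le r}\frac{G_n(k)}{H_k}\le1+\ln\frac{H_r}{H_t},\qquad \sum_{t<k\le r}\frac{G_n(k)}{H_k^2}\le\frac2{H_t}.$$

**Proof.** The steps taken from cohorts at or below $j$ have total length at most $j$. So $\sum_{t<k\le j}G_n(k)A_k\le j$. Summation by parts gives, for nonincreasing $\psi\ge0$,
$$\sum_{t<k\le r}G_n(k)A_k\psi_k\le t\psi_{t+1}+\sum_{t<k\le r}\psi_k.$$
Take $\psi_k=1/(A_kH_k^p)$ with $p=1,2$. The first term on the right is at most $H_t^{1-p}$, and the second is at most $\int_{H_t}^{H_r}h^{-p}\,dh$. ∎

The next lemma shows that a noisy cohort forces the average of all actions up to that date to be noisy too.

**Lemma 3.** *Assume (R). Then $\sqrt{\alpha_k}\le12\|\bar x_k\|$ for $k\ge2$.*

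**Proof.** Choose $n\in\{2,\dots,k\}$ to maximize $n^2\alpha_n$, and put $\pi_i=y_n(i)$. Follow the lineage after it leaves $n$, halting at each visited cohort $i$ with probability $\alpha_i$. By (1), $\pi_i$ is the probability of halting at $i$. A lineage that reaches $i$ halts at or below $i$, so $\pi_i\le\alpha_i\sum_{j\le i}\pi_j$.

For $3n/4<i<n$ we have $\alpha_i\le\frac{16}9\alpha_n$. Therefore
$$\rho\sum_{i>3n/4}\pi_i^2\le\frac{16}9\alpha_n\,\rho\sum_i\pi_i\sum_{j\le i}\pi_j=\frac89\alpha_n(\rho+\kappa_n)\le\frac89\kappa_n.$$
So the coordinates $i\le3n/4$ contribute at least $\kappa_n/9$ to $\|y_n\|^2$.

For such $i$, apply Lemma 1(i) to $f_m=x_m(i)$, restricted to $m\ge i$. Its hypothesis holds by (1), and it gives
$$\pi_i\le\frac1{n-i}\sum_{m=i}^{n-1}x_m(i)\le\frac{4k}n\,\bar x_k(i).$$
Hence $k^2\alpha_k\le n^2\kappa_n\le144k^2\|\bar x_k\|^2$. ∎

### Proposition 1

**Part 1: The upper bound.** From (2),
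$$\hat u_n=\frac{u_n}{\sqrt{1-u_n^2}}\ge u_n+\frac{u_n^3}2.$$
By Lemma 1(i), the running mean $\bar u_n$ is nonincreasing and $u_n\le\bar u_n$. For $n\ge2$ put
$$g_n=\min\Big\{\frac{2\bar u_{n-1}}{3n},\ \frac{\bar u_{n-1}^3}{108A_n}\Big\},$$
which is nonincreasing by (A). We show by induction that $\bar u_{n-1}-\bar u_n\ge g_n$. Since $n(\bar u_{n-1}-\bar u_n)=\bar u_{n-1}-u_n$, this is immediate if $u_n\le\bar u_{n-1}/3$.

Otherwise, $\hat u_n-u_n\ge\bar u_{n-1}^3/54\ge2A_ng_n$. Write $\lambda^n$ as a mixture of uniform laws on $\{j+1,\dots,n-1\}$. Such a law has mean age $(n-j)/2$, so the mean of $j$ is $n-2A_n$. By the induction hypothesis, $\bar u_j-\bar u_{n-1}\ge(n-1-j)g_n$ for $j\ge1$. Thus (5) gives
$$\bar u_{n-1}-\hat u_n\ge(n-2A_n)g_n.$$
Adding the two bounds yields $\bar u_{n-1}-u_n\ge ng_n$, as required.

Now we show by induction that $\bar u_n^{-2}\ge H_n/54$, which holds at $n=1$. If the first term attains the minimum in $g_n$, then
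$$\bar u_n^2\le\Big(1-\frac2{3n}\Big)^2\bar u_{n-1}^2\le\frac{n-1}n\,\bar u_{n-1}^2,$$
and the claim follows from $H_n\le\frac n{n-1}H_{n-1}$. If the second term attains it, then $(1-h)^{-2}\ge1+2h$ gives $\bar u_n^{-2}\ge\bar u_{n-1}^{-2}+1/(54A_n)$. By (3), $\alpha_n\le54/H_n$.

In particular, for $m\le t$,
$$\|x_m\|\le8\sqrt{t/m}\;H_t^{-1/2}. \tag{6}$$

**Part 2: The lower bound.** Fix $n$. Let $t$ be the largest index in $\{2,\dots,n\}$ with $\kappa_t>1/(2H_t)$, or $t=1$ if there is none.

*Claim.* There are an absolute constant $c_0>0$ and a unit vector $\xi\ge0$ such that $\langle z,\xi\rangle\ge c_0\sqrt{\rho/H_t}$ for every recency average $z$ of $x_1,\dots,x_t$.

If $t=1$, take $\xi=x_1/\|x_1\|$. Otherwise $\alpha_t>1/(4H_t)$, and Lemma 3 gives $\|\bar x_t\|\ge H_t^{-1/2}/24$. Take $\xi=\bar x_t/\|\bar x_t\|$ and $F_m=\sqrt{H_t}\,\langle x_m,\xi\rangle$. Then $\bar F_t\ge1/24$, and $0\le F_m\le8\sqrt{t/m}$ by (6). The set $Z_0=\{m\le t:F_m\ge1/48\}$ therefore satisfies
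$$\frac t{48}\le\sum_{m\in Z_0}F_m\le16\sqrt{t\,|Z_0|}.$$
With $\delta=1/(2\cdot768^2)$, this says $|Z_0|\ge2\delta t$. So $Z=\{m\in Z_0:m>\delta t\}$ has at least $\delta t$ elements.

Start a lineage from the recency law that defines $z$, and stop it on $Z\cup\{1\}$. By Lemma 1(ii), it stops in $Z$ with probability $p\ge\delta$. On that event, the cohorts visited before stopping lie in $(t_0,t]$, where $t_0=\max\{1,\lfloor\delta t\rfloor\}\ge\delta t/2$. Part 1 gives $\kappa_k\le108/H_k$, and $H_t/H_{t_0}\le t/t_0$. So by Lemma 2,
$$E[\Lambda;\text{ stop in }Z]\le K:=108\big(1+\ln(2/\delta)\big).$$
By (4) and Jensen's inequality conditional on stopping in $Z$,
$$\langle z,\xi\rangle\ge\frac{p\,e^{-K/p}}{48\sqrt{H_t}}\ge\frac{\delta e^{-K/\delta}}{48\sqrt{H_t}}.$$
This proves the claim.

If $t=n$, apply the claim to $z=x_n$. If $t<n$, stop the lineage of $n$ at $M_t$. Since $\kappa_k\le1/(2H_k)$ for $t<k\le n$, Lemma 2 gives $E_n\Lambda\le\frac12+\frac12\ln(H_n/H_t)$. Condition on the lineage above $t$, which determines $\Lambda$. Then (4), the claim and Jensen's inequality give
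$$\langle x_n,\xi\rangle\ge c_0\sqrt{\rho/H_t}\;E_n\big[e^{-\Lambda}\big]\ge c_0e^{-1/2}\sqrt{\rho/H_n}.$$
In both cases $\alpha_n\ge\|x_n\|^2\ge c_0^2\rho/(eH_n)$. ∎

### Proposition 2

For $n>t$ let $z^n_t=E_n[x_{M_t}]$, so that $z^{t+1}_t=y_{t+1}$. The cohorts $M_t$ and $M_{t-1}$ differ exactly when the lineage visits $t$. Hence, for $2\le t<n$,
$$z^n_t-z^n_{t-1}=G_n(t)(x_t-y_t)=G_n(t)\,\alpha_t(\varepsilon_t-y_t). \tag{7}$$
Parts 1–3 show that $z^n_t$ is asymptotically independent of $n$. All $o(1)$ terms refer to $t\to\infty$ and are uniform in the starting cohort. Recall that $H_t\to\infty$.

**Part 1: Lineages do not skip long intervals.** We show that for each $\eta\in(0,\frac12]$,
$$\sup_{n>t}{\Pr}_n\big(H_{M_t}\le(1-\eta)H_t\big)\to0. \tag{8}$$
Let $j_k$ be the largest index with $H_{j_k}\le(1-\eta)H_k$. Put $e_t=\sup_{k>t}H_k\Pr(J_k\le j_k)$, which tends to zero by (S). For large $t$ and $k>t$ we have $H_{j_k}\ge H_k/4$. By (R) and the monotonicity of $H_m/m$,
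$$\Pr(J_k\le j_t)\le\frac{j_t}{j_k}\Pr(J_k\le j_k)\le\frac{H_{j_t}}{H_{j_k}}\cdot\frac{e_t}{H_k}\le\frac{4e_tH_t}{H_k^2}.$$
Multiply by $G_n(k)$ and sum over $k>t$. By Lemma 2, the probability in (8) is at most $8e_t$.

**Part 2: Lineages forget their start.** Fix $\eta\in(0,\frac12]$ and let $T=j_t$. For $Z\subseteq\{1,\dots,T\}$, put $f(m)=\Pr_m(M_T\in Z)$. Let $\omega(i)$ be the oscillation (supremum minus infimum) of $f$ on $\{m>i\}$.

Suppose $T\le i<j$ and $k=2j-i$, and put $\sigma=\sup_{n>j}\Pr_n(M_j\le i)$. We claim that
$$\omega(k)\le\tfrac78\,\omega(i)+2\sigma. \tag{9}$$
Let $l=\inf_{m>i}f(m)$ and $Z'=\{m\in(j,k]:f(m)\ge l+\omega(i)/2\}$. Replacing $Z$ by its complement if necessary, we may assume that $Z'$ contains at least half of $(j,k]$, hence at least a quarter of $(i,k]$. By Lemma 1(ii), a lineage started at $n>k$ and restricted to $\{m>i\}$ visits $Z'$ with probability at least $1/4$.

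Couple it with the true lineage so that they agree until the latter lands at or below $i$. Stop the true lineage on $Z'\cup\{1,\dots,j\}$. It stops in $Z'$ with probability at least $\frac14-\sigma$, and at or below $i$ with probability at most $\sigma$. Up to this stop, $f$ is a martingale with values in $[0,1]$. So $f(n)\ge l+\omega(i)/8-2\sigma$, which proves (9).

Fix an integer $N$ and put $\tau=\eta H_t/(4N)$. Starting with $i=T$, let $j$ be the least index with $H_j\ge H_i+\tau$. Apply (9), then repeat with $k$ in place of $i$. By concavity, each round raises $H$ by at most $2\tau+2$. So for large $t$, $N$ rounds end at or before $t$. In each round $H_i\le(1-\frac\eta{4N})H_j$, so $\sigma=o(1)$ by (8). Hence $\omega(t)\le(7/8)^N+o(1)$, uniformly in $Z$.

As $N$ is arbitrary, the laws $\nu,\nu'$ of $M_T$ from any two starts $n,n'>t$ satisfy $\|\nu-\nu'\|_1=o(1)$. Both are recency laws, so each gives $(T/m)^{3/4}$ a mean of at most 4. By (6) and Hölder's inequality,
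$$\|z^n_T-z^{n'}_T\|\le32\,\|\nu-\nu'\|_1^{1/3}H_T^{-1/2}=o\big(H_t^{-1/2}\big).$$

**Part 3: Little changes between $T$ and $t$.** By (A), $H_k-H_m\ge(k-m)/A_k$ for $m<k$. So each step of the lineage lowers $H$ by at least one in expectation. Together with (8) at $T$, which gives $E_nH_{M_T}=(1-o(1))H_T$, this yields
$$V:=\sum_{T<k\le t}G_n(k)\le H_t-E_nH_{M_T}\le(\eta+o(1))H_t.$$
On $(T,t]$, Proposition 1 bounds $\alpha_k$ and $\kappa_k$ by an absolute constant times $1/H_t$. Sum (7) over this interval, using the orthogonality of the $\varepsilon_k$ and the triangle inequality for the $y_k$. For an absolute constant $C$,
$$\|z^n_t-z^n_T\|\le C\big(V^{1/2}H_t^{-1}+VH_t^{-3/2}\big)\le\big(2C\sqrt\eta+o(1)\big)H_t^{-1/2}.$$
Combine this with Part 2, take $n'=t+1$, and let $\eta\to0$. We obtain
$$\sup_{n>t}\|z^n_t-y_{t+1}\|=o\big(H_t^{-1/2}\big).$$

**Part 4: Accumulating precision.** Proposition 1 gives $\kappa_t\asymp1/H_t$. So by Part 3, $\|z^n_{t-1}-y_t\|=o(\sqrt{\kappa_t})$. Write $G=G_n(t)$. By (7) and $\alpha_t\sim\kappa_t$,
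$$\|z^n_{t-1}\|^2-\|z^n_t\|^2=2G\alpha_t\langle z^n_{t-1},y_t\rangle-G^2\alpha_t^2(\rho+\kappa_t)=\kappa_t^2\,G\big(2-\rho G+o(1)\big).$$
Both squared norms are $(1+o(1))\kappa_t$, and therefore
$$\|z^n_t\|^{-2}-\|z^n_{t-1}\|^{-2}=G\big(2-\rho G+o(1)\big).$$
Sum over $t_0<t<n$ for a large fixed $t_0$. We have $z^n_{n-1}=y_n$ and $\|z^n_{t_0}\|^{-2}\le t_0/\rho$. Since $2-\rho G\ge1$ and $1/\kappa_n\to\infty$, the result follows. ∎

### Proposition 3

The upper bound is (3). For the lower bound, note first that $u_n$ is nonincreasing. Indeed $u_2<u_1$, and if $u_1\ge\dots\ge u_n$, then (N) gives
$$\hat u_{n+1}-\hat u_n=\sum_{m<n}(\lambda^n_m-\lambda^{n+1}_m)(u_n-u_m)\le0.$$

**Part 1: Reduction to noisy cohorts.** Call $m$ *noisy* if $\alpha_m\ge u_m^2/2$. Cohort 1 is noisy. If $k$ is not noisy, then
$$u_k=\sqrt{1-u_k^2}\;\hat u_k\le(1-\alpha_k)\hat u_k,\qquad x_k\ge(1-\alpha_k)y_k.$$
Iterating both inequalities gives coefficients $p_m\ge0$, supported on noisy cohorts $m\le n$, with
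$$x_n\ge\sum_mp_mx_m,\qquad\sum_mp_mu_m\ge u_n. \tag{10}$$

**Part 2: Noisy cohorts inherit their errors.** Let $s=2^{-r}$ for an integer $r\ge0$. The *level* $I_r=\{k\ge2:s/2<u_k\le s\}$ is an interval. If it is nonempty, let $T$ be its first element. For $k\in I_r$ put
$$b_k=\sum_{m<T}\lambda^k_mx_m.$$
By (N), $b_k$ is coefficientwise nonincreasing in $k$. Also $\|b_k\|\le\|y_k\|\le\sqrt2\,u_k\le3s/2$.

In the rest of this part, sums over $j$ run over $T\le j<k$ unless marked otherwise. Expand $\kappa_k=\langle y_k,b_k\rangle+\sum_j\lambda^k_j\langle y_k,x_j\rangle$ and use $\langle y_k,x_j\rangle\le(\kappa_k+\alpha_j)/2$. This gives
$$\kappa_k\le3s\|b_k\|+\sum_j\lambda^k_j\alpha_j. \tag{11}$$

Put $\zeta=s^2/16$ and $\gamma_k=\max\{\alpha_k-\zeta,0\}$. Let $\tilde b_k=b_k$ if $3s\|b_k\|>\zeta^2$, and $\tilde b_k=0$ otherwise. If $\gamma_k>0$, then $\alpha_k=(1-\alpha_k)\kappa_k$ and (11) give
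$$\gamma_k\le(1-\alpha_k)\Big(3s\|b_k\|+\sum_j\lambda^k_j\gamma_j\Big)-\alpha_k\zeta.$$
Here $\alpha_k\zeta>\zeta^2$, which absorbs any discarded $b_k$. So for every $k\in I_r$,
$$\gamma_k\le(1-\alpha_k)\Big(3s\|\tilde b_k\|+\sum_j\lambda^k_j\gamma_j\Big),\qquad x_k\ge(1-\alpha_k)\Big(\tilde b_k+\sum_j\lambda^k_jx_j\Big).$$
The two recursions have the same coefficients. Iterating them gives $c_{kj}\ge0$ with
$$x_k\ge\sum_{j=T}^kc_{kj}\tilde b_j,\qquad\sum_{j=T}^kc_{kj}\|\tilde b_j\|\ge\frac{\gamma_k}{3s}. \tag{12}$$
If $k$ is noisy, then $\gamma_k>s^2/16$, so the last quantity is at least $u_k/48$.

**Part 3: Inherited errors point in few directions.** The nonzero $\tilde b_j$ of level $r$ have norms in $(s^3/768,\,3s/2]$. Split them into at most $2r+11$ classes, within each of which norms differ by a factor of at most 2. If $j\le j'$ are in the same class, then $b_j\ge b_{j'}\ge0$, so
$$\langle b_j,b_{j'}\rangle\ge\|b_{j'}\|^2\ge\tfrac12\|b_j\|\,\|b_{j'}\|.$$
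Only levels $r\le\log_2(1/u_n)$ occur in (10). Counting $\{x_1\}$ as one more class, there are $Q=O(\ln^2(2/u_n))$ classes in all.

Substitute (12) into (10). This bounds $x_n$ below by a nonnegative combination of class members. Let $\ell_q$ be the sum, over class $q$, of coefficient times norm. Since $\|x_1\|=\sqrt\rho\,u_1$, we have $\sum_q\ell_q\ge\sqrt\rho\,u_n/48$. Inner products across classes are nonnegative, so
$$\alpha_n\ge\|x_n\|^2\ge\frac12\sum_q\ell_q^2\ge\frac{\rho\,u_n^2}{2\cdot48^2\,Q}.$$

**Part 4: No constant suffices.** Let $\rho=1$ and fix $L$. Each cohort leaves the pool after one stage, except that a mass $\delta2^j$ of cohort $4^j$ stays forever, for $1\le j\le L$. Condition (N) holds. For $n>4^L+1$,
$$y_n=\frac{x_{n-1}+\delta z}{1+\epsilon},\qquad z=\sum_j2^jx_{4^j},\qquad\epsilon=\delta\sum_j2^j.$$
Let $h=\sum_j2^ju_{4^j}$. As $\delta\to0$, for each fixed $m$ we have $x_m\to\frac1m\sum_{i\le m}\varepsilon_i$ and $u_m\to m^{-1/2}$. Hence $h\to L$, while $\|z\|^2\to\sum_{j,k\le L}2^{-|j-k|}\le3L$.

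Put $\Phi_b(u)=\phi\big((u+\delta b)/(1+\epsilon)\big)$. For $n>4^L+1$ we have $u_n=\Phi_h(u_{n-1})$ and $\sqrt{\alpha_n}\le\Phi_{\|z\|}(\sqrt{\alpha_{n-1}})$. The map $\Phi_b$ is increasing, concave, bounded and positive at zero, so its iterates converge to its unique fixed point. That point solves
$$\frac{(1+\epsilon)u}{\sqrt{1-u^2}}=u+\delta b,$$
and is asymptotic to $(2\delta b)^{1/3}$ as $\delta\to0$. Therefore $\limsup_n\alpha_n/u_n^2\le(3/L)^{1/3}+o(1)$ as $\delta\to0$, and $L$ is arbitrary. ∎

### Corollary 1

Under uniform exit, the lineage of $n$ visits each $m<n$ independently with probability $1/P_m$. Condition (R) follows from $P_{m+1}-1\le P_m$. Condition (A) holds because
$$\Pr(n-J_n>r)=\prod_{k=n-r}^{n-1}\Big(1-\frac1{P_k}\Big)\qquad(r<n)$$
is nondecreasing in $n$.

No age has probability above $1/P_{n-1}$, so $A_n\ge(P_{n-1}+1)/2\ge P_n/2$. Thus $H_{J_n}\le(1-\eta)H_n$ implies $R_n-R_{J_n}\ge\eta H_n/2$. Since $\Pr(J_n\le j)\le e^{-(R_{n-1}-R_j)}$, this event has probability at most $e^{1-\eta H_n/2}$. So (S) holds. Proposition 2 gives $1/\kappa_n\sim\sum_{m<n}(2-\rho/P_m)/P_m$, and the limit follows. ∎

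### Corollary 2

Condition (R) is immediate. The mean age $A_n=\sum_{k<n}kw_k/\sum_{k<n}w_k$ is nondecreasing, because each added term has the greatest age. Proposition 1 gives the order of $\kappa_n$. Moreover $H_n/n\to1/\lim A_n$, and $A_n$ is bounded exactly when $\sum kw_k<\infty$.

In that case let $D$ have law proportional to $w$, so that $ED=\mu$. Then $H_n\sim n/\mu$. Condition (S) follows because increments of $H$ are at most one and $n\Pr(D\ge\eta n)\to0$ for every $\eta>0$.

The step from $k$ is distributed as $D$ conditioned on $D<k$. So until it reaches $\{1,\dots,m\}$, the lineage can be coupled with a walk whose steps are independent copies of $D$. The coupling fails with probability at most $\sum_{k>m}\Pr(D\ge k)$, which vanishes as $m\to\infty$.

The renewal theorem [3; 10, Chapter XIII] states that for an aperiodic step law on the positive integers with finite mean $\mu$, the partial sums hit $k$ with probability tending to $1/\mu$. It applies because $w_1>0$. Hence $G_n(m)\to1/\mu$ as $m$ and $n-m$ tend to infinity. Proposition 2 gives $1/\kappa_n\sim n(2\mu-\rho)/\mu^2$. ∎

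### Corollary 3

Condition (R) holds because $\beta\ge1/2$. For $n\ge3$, $A_n=\beta+(1-\beta)(n+1)/2$, so (A) holds and $H_n\sim2\ln n/(1-\beta)$. For large $n$, the event in (S) forces $J_n\le n^{1-\eta/2}$, which has probability $O(n^{-\eta/2})$. So (S) holds.

Telescoping along the lineage gives $\sum_{k\ge2}G_n(k)\,E\ln(k/J_k)=\ln n$, and $E\ln(k/J_k)\to1-\beta$. Hence $\sum_{m<n}G_n(m)\sim\ln n/(1-\beta)$.

Call a step *long* if it skips the predecessor. If the lineage first enters $\{1,\dots,j\}$ from a cohort $k\ge j+2$, it lands uniformly in that set. So the probability that a long step lands at $j$ is at most $1/j$. Decomposing according to the last long step, for $m\ge2$,
$$G_n(m)\le\beta^{n-m}+\sum_{r\ge0}\frac{\beta^r}{m+r}\le\beta^{n-m}+\frac1{(1-\beta)m}.$$
Thus $\sum_mG_n(m)^2$ is bounded, and Proposition 2 gives $1/\kappa_n\sim2\ln n/(1-\beta)$. ∎

### Corollary 4

Let $r=\min\{a/3,1/2\}$ and $U_n=Kn^{-r}$, with $K\ge1$ so large that $2K+2^a\le K^3/2$. We show by induction that $u_n\le U_n$. This is trivial if $U_n\ge1$. Otherwise
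$$\hat u_n\le U_{n-1}+w_{n-1}\le U_n+(2K+2^a)n^{-3r}\le U_n+\frac{U_n^3}2\le\phi^{-1}(U_n).$$
By (3), $\alpha_n\le K^2n^{-2r}$. If $a\ge3/2$, the full-information bound $\kappa_n\ge\rho/(n-1)$ completes the proof.

If $a<3/2$, use
$$x_k(1)=(1-\alpha_k)\big[(1-w_{k-1})\,x_{k-1}(1)+w_{k-1}\big].$$
Let $\ell=\lfloor c'n^{2a/3}\rfloor$. For small fixed $c'>0$ and large $n$, the sum of $\alpha_k+w_{k-1}$ over $n-\ell<k\le n$ is at most $1/2$. Iterating over these stages gives $x_n(1)\ge\ell w_n/2\asymp n^{-a/3}$. Hence $\alpha_n\ge\rho\,x_n(1)^2$ is at least a constant times $n^{-2a/3}$. ∎
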